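# HOW MUCH CAN RELABELLING THE MINORITY CLASS HURT IN HIGHLY IMBALANCED LOGISTIC REGRESSION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under extreme class imbalance, logistic regression uses the minority class only through its mean. Li, Bellotti and Adams [9] proposed splitting that class into subclasses and fitting a multinomial model. We ask how much a bad split can cost, measured by two-class log-likelihood per minority observation in the infinitely imbalanced limit. If the majority class has a log-concave density in $p$ dimensions, the loss is at most $0.603p$, whatever the minority data, the split and the number of subclasses. No constant below $1/2$ can replace $0.603$. For a Gaussian majority class the best constant is $\frac12\log\frac43$. Without a shape condition, the loss is bounded in one dimension and unbounded in two. In the log-concave case we also show that the guaranteed gain equals the Kullback–Leibler divergence between the two fitted minority distributions, up to a term depending only on $p$.

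## 1. Introduction.

A lender modelling default has many good accounts and few bad ones. Owen [11] proved that, as the number of good accounts grows, the slope of a logistic regression comes to depend on the bad accounts only through their mean. Glasserman and Li [6] extended this limit to other linear classifiers. Li, Bellotti and Adams [9] showed that weighting and penalizing do not remove the effect, and proposed *relabelling*. The minority class is clustered, a multinomial logistic regression is fitted, and the fitted probabilities of the clusters are added. An EM algorithm for choosing the labels followed in [8].

The mortgage study in [9] shows an asymmetry. In its best year relabelling raised the area under the ROC curve (AUC) by 0.058, while in its worst year it lowered the AUC by only 0.013. This suggests a question which, to our knowledge, has not been studied: is there a limit to the harm that relabelling can do?

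The answer does not follow from the multinomial model being the larger one. That model is fitted to predict the artificial labels, and it can fit the original two classes worse than logistic regression does, even on the training data. With $K$ subclasses, an elementary argument bounds the loss of log-likelihood per minority observation by $\log K$. This leaves open whether finer and finer splits can do unlimited damage.

We show that the shape of the majority class decides the matter. For general majority distributions the bound $\log K$ cannot be improved, even with two covariates. For log-concave ones the worst loss is of exact order $\min(p,\log K)$. The possible gain is unbounded, and we determine its guaranteed value up to a term depending only on $p$. This last result addresses, for the log-likelihood, the closing question of [9] about when clustering is beneficial.

The closest mathematical work is in information theory. Our worst-case loss is the difference between a pairwise-divergence bound of Kolchinsky and Tracey [7] and the Bregman information of Banerjee et al. [1]. The inequality in [7] bounds the loss from below, whereas we need a bound from above. For a Gaussian majority class, an upper bound can be deduced from the self-coupling inequality of Zou, Chen, Özgür and Wang [13]. That inequality concerns the covariance between two copies of a vector, and it applies because Gaussian slopes are linear in the subclass means. Our main new step, Lemma 4, needs no such linearity.

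Section 2 gives the background and defines the loss. Section 3 proves the bounds. Section 4 gives examples showing how far they can be improved, and Section 5 lists what remains open.

## 2. Relabelling and class imbalance.

We first recall Owen's limit, then describe its form after relabelling, and finally collect the facts about entropy used later. Logarithms are natural.

### 2.1. Owen's results about infinite imbalance.

Let $x_1,\dots,x_n\in\mathbb R^p$ be the minority observations, with mean $\bar x$. As in [9, 11], the $N$ majority observations are represented by a distribution $F_0$. We assume throughout the tail condition that

$$\psi(\beta)=\log\int e^{\beta^Tx}\,dF_0(x)$$

is finite for every $\beta$. The distribution $F_0$ *surrounds* $m$ if there are $\epsilon,\delta>0$ such that $F_0\{x:(x-m)^Tu\ge\epsilon\}>\delta$ for all unit vectors $u$. In that case $\psi$ is strictly convex and $\psi(\beta)-\beta^Tm\ge\epsilon\|\beta\|+\log\delta$. Hence exactly one $\beta$ solves $\nabla\psi(\beta)=m$.

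Owen's theorem [11, Theorem 8] says that if $F_0$ surrounds $\bar x$, then the logistic regression slope converges, as $N\to\infty$, to the solution $\beta_*$ of $\nabla\psi(\beta_*)=\bar x$.

### 2.2. The loss from relabelling.

A *relabelling* is any partition of the minority observations into $K$ subclasses. Let subclass $k$ have size $n_k$, proportion $\pi_k=n_k/n$ and mean $m_k$. We assume that $F_0$ surrounds every $m_k$. It then surrounds $\bar x$, since for each $u$ some $k$ has $m_k^Tu\ge\bar x^Tu$.

Let $\beta_k$ solve $\nabla\psi(\beta_k)=m_k$, and put

$$dP_k=e^{\beta_k^Tx-\psi(\beta_k)}dF_0,\qquad dP_*=e^{\beta_*^Tx-\psi(\beta_*)}dF_0,\qquad Q=\sum_k\pi_kP_k .$$

Thus $P_k$ has mean $m_k$ and $P_*$ has mean $\bar x$. Define on all of $\mathbb R^p$

$$\ell_k(x)=(\beta_k-\beta_*)^Tx-\psi(\beta_k)+\psi(\beta_*),\qquad \Lambda(x)=-\log\sum_k\pi_ke^{\ell_k(x)} .$$

The affine function $\ell_k$ is a version of $\log(dP_k/dP_*)$.

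The next lemma is the multinomial form of Owen's limit, which underlies [8, 9]. We include a proof for completeness.

**Lemma 1.** *Let $\hat p_N(x)$ and $\hat q_N(x)$ be the fitted minority probabilities without and with relabelling. As $N\to\infty$,*

$$\log\frac{\hat p_N(x)}{\hat q_N(x)}\to\Lambda(x)\quad\text{for each }x,\qquad N\int\log\frac{1-\hat p_N}{1-\hat q_N}\,dF_0\to0 .$$

*Proof.* Write the intercept and slope of subclass $k$ as $a_k-\log N$ and $\gamma_k$, and let $S(x)=\sum_ke^{a_k+\gamma_k^Tx}$. Up to a constant, the multinomial log-likelihood is

$$\sum_kn_k(a_k+\gamma_k^Tm_k)-\sum_i\log\Big(1+\frac{S(x_i)}N\Big)-N\int\log\Big(1+\frac SN\Big)dF_0 .$$

This concave function converges pointwise to $\sum_k\{n_k(a_k+\gamma_k^Tm_k)-e^{a_k+\psi(\gamma_k)}\}$. The limit has the unique maximizer $\gamma_k=\beta_k$, $e^{a_k}=n_ke^{-\psi(\beta_k)}$. The convergence is uniform on compact sets [12, Theorem 10.8], so by concavity maximizers exist for large $N$ and converge to this point.

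It follows that $N\hat q_N(x)\to n\sum_k\pi_ke^{\beta_k^Tx-\psi(\beta_k)}$. By dominated convergence, $N\int\log(1-\hat q_N)\,dF_0\to-n$. The case $K=1$ gives the corresponding limits for $\hat p_N$. ∎

The two procedures therefore fit the minority distributions $P_*$ and $Q$, and their majority terms cancel. If the minority observations being scored have distribution $F_1$, the limiting *loss from relabelling* per minority observation is

$$L(F_1)=\int\Lambda\,dF_1 .$$

A negative value is a gain.

Call $F_1$ *compatible* with the relabelling if $F_1=\sum_k\pi_kF_{1k}$, where $F_{1k}$ has mean $m_k$. The training sample is compatible. Sampling error or population drift changes $L$ by at most $\max_k\|\beta_k-\beta_*\|$ times the Wasserstein-1 distance moved, because that maximum is a Lipschitz constant for $\Lambda$.

Write $D$ for Kullback–Leibler divergence, and set

$$G=\sum_k\pi_k\ell_k(m_k)=\sum_k\pi_kD(P_k\|P_*)\ge0,\qquad \bar L=\sum_k\pi_k\Lambda(m_k).$$

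**Lemma 2.** *Every compatible $F_1$ has $L(F_1)\le\bar L$, with equality when each subclass is concentrated at its mean. Moreover,*

$$\bar L=-\sum_k\pi_k\log\sum_j\pi_je^{-D(P_k\|P_j)}-G.\tag{1}$$

*Proof.* The function $\Lambda$ is concave, so the first claim is Jensen's inequality. Since $\ell_j$ is affine, $\ell_j(m_k)=\int\ell_j\,dP_k=D(P_k\|P_*)-D(P_k\|P_j)$, which gives (1). ∎

For given proportions and means, perfectly tight clusters are thus the *worst* case for relabelling. We call $\bar L$ the worst-case loss and $-\bar L$ the guaranteed gain.

### 2.3. Results about entropy.

We write $h$ for differential entropy and $I$ for mutual information, and use their standard properties [4]. In particular, $h(X)\le-E\log r(X)$ for every density $r$, and the same holds conditionally.

For a log-concave density $f$ on $\mathbb R^p$ with entropy $h(f)$, we use

$$\log\int f^b\le-(b-1)h(f)+p(b-1-\log b),\qquad b>0,\tag{2}$$

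$$h(f)+\log\sup f\le p.\tag{3}$$

Fradelizi, Madiman and Wang [5, Theorem 2.9] prove that $b\mapsto p\log b+\log\int f^b$ is concave, and (2) is its tangent bound at $b=1$. Inequality (3) is in Bobkov and Madiman [3]; see also [5, Corollary 4.5].

## 3. Bounds for highly imbalanced relabelled logistic regression.

We outline the argument before giving the details. Lemma 3 bounds $\bar L$ using any pair of dependent random labels. We construct the pair by observing the first label through noise and drawing the second from the posterior, a standard device (see, for example, [2]). The important choice is the noisy observation: we draw from $P_k$ and then add the mean $m_k$ once more. Lemma 4 shows that the cost of confusing the labels then cancels. Lemma 5 bounds the remaining entropy by convexity.

### 3.1. Log-concave majority classes.

**Lemma 3.** *If $B\sim\pi$ and $X\sim F_1$ have any joint distribution, and $F_1$ has a finite mean, then*

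$$L(F_1)\le I(B;X)-E\ell_B(X).\tag{4}$$

*Consequently, for any pair of labels $(A,B)$, each with distribution $\pi$,*

$$\bar L\le I(A;B)+\Delta-G,\qquad\text{where }\Delta=E\{\ell_B(m_B)-\ell_B(m_A)\}.\tag{5}$$

*Proof.* Let $r_k(x)=\Pr(B=k\mid X=x)$. Jensen's inequality gives

$$\Lambda(x)\le\sum_kr_k(x)\Big\{\log\frac{r_k(x)}{\pi_k}-\ell_k(x)\Big\}.$$

Averaging proves (4). For (5), take $X=m_A$ and use $I(B;m_A)\le I(A;B)$ and $E\ell_B(m_B)=G$. ∎

Taking $B=A$ gives the elementary bound $\bar L\le\log K-G$.

Now let $A\sim\pi$, and let $W$ be a random vector with finite entropy, both unconditionally and given each value of $A$. We say that $B$ is *resampled from $W$* if, given $W$, it is an independent copy of $A$. Then $(B,W)$ has the same distribution as $(A,W)$. Since $I(A;B\mid W)=0$, the chain rule gives $I(A;B)=2I(A;W)-I(A,B;W)$, that is,

$$I(A;B)=h(W)-2h(W\mid A)+h(W\mid A,B).\tag{6}$$

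For the rest of this subsection, suppose that $P_*$ has a bounded density $f_*$. Then $P_k$ has density $f_k=f_*e^{\ell_k}$. Its entropy is finite, because $\log f_k$ is bounded above by an affine function and $P_k$ has finite second moments. Put $\bar h=\sum_k\pi_kh(f_k)$, and let $Z$ have distribution $P_A$ given $A$. Then

$$E\ell_A(Z)=G,\qquad E\log f_*(Z)=-\bar h-G.\tag{7}$$

**Lemma 4.** *Let $b>0$ be such that every $\int f_k^b$ is finite. Let $W=Z+m_A/b$, and let $B$ be resampled from $W$. Then*

$$I(A;B)+\Delta\le h(W)+(b-2)\bar h+\sum_k\pi_k\log\int f_k^b .$$

*In particular, $b=1$ gives*

$$\bar L\le I(A;Z+m_A)-G.\tag{8}$$

*Proof.* Put $Z'=W-m_B/b$. The pair $(B,Z')$ has the same distribution as $(A,Z)$, and $Z=Z'+(m_B-m_A)/b$. As $\ell_B$ is affine,

$$E\ell_B(Z)=E\ell_B(Z')+\Delta/b=G+\Delta/b .$$

With (7), this gives $E\log f_B(Z)=-\bar h+\Delta/b$.

Given $(A,B)$, the vector $W$ is a translate of $Z$. Comparing the conditional distribution of $Z$ with the density $f_B^b/\int f_B^b$, we obtain

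$$h(W\mid A,B)\le-bE\log f_B(Z)+E\log\int f_B^b=b\bar h-\Delta+\sum_k\pi_k\log\int f_k^b .$$

Substituting this and $h(W\mid A)=\bar h$ into (6) proves the first claim. For $b=1$ its right side is $h(W)-\bar h=I(A;W)$, so (8) follows from (5). ∎

**Lemma 5.** *Suppose that $f_*\le Mg$, where $g$ is a log-concave probability density. Then, for $b>0$,*

$$h(Z+m_A/b)\le p\log(1+1/b)+\bar h+G+\log M .$$

*Proof.* Write $Z+m_A/b=(1+1/b)Y$, where $Y=(bZ+m_A)/(b+1)$. Since $m_A=E(Z\mid A)$, Jensen's inequality gives $E\log g(m_A)\ge E\log g(Z)$. As $Y$ is a convex combination of $Z$ and $m_A$,

$$E\log g(Y)\ge E\log g(Z)\ge E\log f_*(Z)-\log M .$$

By (7), $h(Y)\le-E\log g(Y)\le\bar h+G+\log M$. Rescaling adds $p\log(1+1/b)$. ∎

We can now prove the main theorem.

**Theorem 1.** *The following bounds hold for every minority sample and every relabelling satisfying the assumptions of Section 2.2.*

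*(i) If $F_0$ has a log-concave density, then*

$$\bar L\le\Big(\sqrt2-1+\log\frac{1+\sqrt2}2\Big)p<0.603\,p .$$

*(ii) If $P_*$ has a density which is at most $M$ times some log-concave probability density, then*

$$\bar L\le p\log2+\log M .$$

*Proof.* Log-concave densities are bounded, so $f_*$ is bounded whenever $f_*\le Mg$. Lemmas 3, 4 and 5 then give

$$\bar L\le p\log(1+1/b)+\log M+(b-1)\bar h+\sum_k\pi_k\log\int f_k^b .$$

Taking $b=1$ proves (ii).

In case (i), the densities $f_*$ and $f_k$ are log-concave. We may take $M=1$ and apply (2), which yields

$$\bar L\le p\{\log(1+1/b)+b-1-\log b\}.$$

The right side is smallest at $b=\sqrt2$, where it has the stated value. ∎

The constant $M$ depends only on $F_0$ and $\bar x$, so it is known before any clustering is attempted. It is finite, for example, when $F_0$ is a finite mixture of nondegenerate Gaussians, or has a bounded density with bounded support.

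If all covariates are dummy variables, a simpler argument applies. For a compatible $F_1$ on $\{0,1\}^p$, let $B$ in (4) be the subclass of $X$. Then $L(F_1)\le I(B;X)-G\le p\log2$.

### 3.2. When relabelling is guaranteed to help.

We next compare the guaranteed gain with $D(Q\|P_*)$, which measures how much relabelling has changed the fitted minority distribution.

**Theorem 2.** *If $F_0$ has a log-concave density, then every relabelling satisfies*

$$D(Q\|P_*)-p\log(32p)-3\;\le\;-\bar L\;\le\;D(Q\|P_*).$$

*Proof.* The distribution $Q$ is compatible and $L(Q)=-D(Q\|P_*)$. The upper bound therefore follows from Lemma 2. This half is the inequality of [7] in our setting.

For the lower bound, let $X$ and $Z$ be independent draws from $P_A$ given $A$. Put $Y=(Z+m_A)/2$ and $U=Y-X$. We have $I(A;X)=G-D(Q\|P_*)$ and $I(A;Y)\le I(A;X)+I(A;Y\mid X)$. Also $h(Y\mid A,X)=\bar h-p\log2$. Hence (8) gives

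$$\bar L+D(Q\|P_*)\le I(A;Y\mid X)=h(U\mid X)-\bar h+p\log2.\tag{9}$$

To bound $h(U\mid X)$ we need a comparison density that does not involve $A$. For $x$ in the interior of the support, define

$$\kappa_x(u)=\frac{\sqrt{f_*(x+u)f_*(x-u)}}{f_*(x)},\qquad c(x)=\int\kappa_x(u)\,du>0 .$$

This is a functional version of the Macbeath region [10]. Log-concavity gives $0\le\kappa_x\le1$. Since $\ell_k$ is affine, $\kappa_x$ is unchanged when $f_*$ is replaced by any $f_k$. The Cauchy–Schwarz inequality then gives $c(x)\le1/f_k(x)$ for every $k$, and so

$$E\log c(X)\le\bar h.\tag{10}$$

We next show that $\kappa_X(\epsilon U)$ is usually close to 1 for small $\epsilon$. Fix $0<\epsilon<1$ and condition on $(A,Y)$. Put $\phi(v)=f_A(Y+v)$ and $\Xi=\log\{\sup\phi/\phi(0)\}\ge0$. With $\tau=(1-\epsilon)/(1+\epsilon)$, log-concavity gives

$$\phi((1-\epsilon)v)\ge\phi((1+\epsilon)v)^\tau\phi(0)^{1-\tau}\ge\phi((1+\epsilon)v)\,e^{-2\epsilon\Xi}.$$

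Therefore

$$E\{\kappa_X(\epsilon U)\mid A,Y\}=\int\sqrt{\phi((1-\epsilon)v)\,\phi((1+\epsilon)v)}\,dv\ge(1+\epsilon)^{-p}e^{-\epsilon\Xi}\ge1-\epsilon(p+\Xi).$$

As in Lemma 5, $E\log f_A(Y)\ge E\log f_A(Z)=-\bar h$. Thus $E\Xi\le p$ by (3). Markov's inequality, applied to $1-\kappa_X(\epsilon U)$, now gives

$$\Pr\{\kappa_X(\epsilon U)<1/2\}\le4p\epsilon .$$

Let $\epsilon_j=2^{-j}/(4p)$, and let $T$ be the least $j\ge0$ with $\kappa_X(\epsilon_jU)\ge1/2$. Then $\Pr(T>j)\le2^{-j}$, so $ET\le2$. Use the comparison density

$$r(u\mid x)=\sum_{j\ge0}2^{-j-1}\,\frac{\epsilon_j^p\,\kappa_x(\epsilon_ju)}{c(x)} .$$

Keeping only the term $j=T$ and applying (10), we find

$$h(U\mid X)\le(ET+2)\log2+p\log(4p)+p\,ET\log2+\bar h\le4\log2+p\log(16p)+\bar h .$$

Substitution into (9) completes the proof, since $4\log2<3$. ∎

So a relabelling that moves the fitted distribution far enough must improve the log-likelihood, for every compatible minority distribution.

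### 3.3. Gaussian majority classes.

The simulation in [9, Section 4] has a Gaussian majority class, and here the constant can be found exactly. The upper bound below can also be obtained by combining (5) with the self-coupling inequality of [13]. We give a direct argument from (6).

**Theorem 3.** *Let $F_0$ be a nondegenerate Gaussian distribution, and let $d\le\min(p,K-1)$ be the dimension of the affine hull of $m_1,\dots,m_K$. Then*

$$\bar L\le\frac d2\log\frac43 .$$

*Proof.* After an affine change of variables, $P_*$ is standard normal and $\ell_k(x)=m_k^Tx-\|m_k\|^2/2$. The case $d=0$ is trivial. Otherwise identify the span of the $m_k$ with $\mathbb R^d$, and write $E\|m_A\|^2=sd$.

Choose $\lambda\in(0,1)$ with $\lambda/(1-\lambda^2)=s$. Let $W=m_A+\sigma\xi$, where $\xi$ is an independent standard normal vector in $\mathbb R^d$ and $\sigma^2=s(1-\lambda)/\lambda$. Resample $B$ from $W$, and define $\rho$ by $Em_A^Tm_B=\rho sd$. Then $G=sd/2$ and $\Delta=sd(1-\rho)$.

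We have $E\|W\|^2=sd/\lambda$ and $EW^Tm_B=EW^Tm_A=sd$. Hence

$$E\Big\|W-\frac{m_A+m_B}{1+\lambda}\Big\|^2=\frac{sd(1-\lambda)}{\lambda(1+\lambda)}\{1+2s(\rho-\lambda)\}.$$

A vector in $\mathbb R^d$ with mean square $vd$ has entropy at most $\frac d2\log(2\pi ev)$. Apply this to the first and last terms of (6), and use $h(W\mid A)=\frac d2\log(2\pi e\sigma^2)$ and $\log(1+t)\le t$. Writing $J(\lambda)=-\frac12\log(1-\lambda^2)$, we get

$$I(A;B)\le dJ(\lambda)+sd(\rho-\lambda).$$

By (5), $\bar L\le d\{J(\lambda)+s(\tfrac12-\lambda)\}$. The function $J$ is convex and $J'(\lambda)=s$, so this is at most $dJ(\tfrac12)=\frac d2\log\frac43$. ∎

## 4. Examples: Cluster structure for which relabelling hurts.

In each example there is one minority observation at each $m_k$, and it forms its own subclass. The loss on the training sample is then exactly $\bar L$.

### 4.1. Two clusters.

Let $F_0$ be standard normal, let the two means be $\bar x\pm v$, and put $s=\|v\|^2$. Direct calculation gives

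$$\bar L=s/2-\log\cosh s .$$

Table 1 lists some values. The maximum, 0.131, is close to the bound of 0.144 which Theorem 3 gives for any two subclasses in any dimension. The design in [9, Section 4] has $s=2$, so its gain is at least 0.325 whatever the shapes of the two clusters.

**Table 1.** Worst-case loss for two equal clusters and a Gaussian majority class.

| $s$ | 0.25 | $\frac12\log3$ | 1 | 2 | 8 |
|---|---|---|---|---|---|
| $\bar L$ | 0.094 | 0.131 | 0.066 | −0.325 | −3.307 |

Repeating the worst design in $j\le p$ coordinates gives $2^j$ clusters at the vertices of a cube, and the losses add. The largest loss over log-concave majority classes and relabellings with at most $K$ subclasses therefore lies between

$$0.13\min(p,\lfloor\log_2K\rfloor)\qquad\text{and}\qquad\min(0.603\,p,\ \log K).$$

### 4.2. Many clusters on a sphere.

**Theorem 4.** *Let $w(F_0)$ be the supremum of $\bar L$ over minority samples and relabellings.*

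*(i) If $F_0$ is standard normal on $\mathbb R^p$, then $w(F_0)/p\to\frac12\log\frac43$ as $p\to\infty$.*

*(ii) If $F_0$ is uniform on the unit ball of $\mathbb R^p$, then $\liminf_{p\to\infty}w(F_0)/p\ge\frac12$.*

*Proof.* In both cases $\psi(\beta)=\chi(\|\beta\|)$ for a smooth convex function $\chi$. Take a set of unit vectors $u_1,\dots,u_K$ closed under negation, fix $t>0$, and put $m_k=\chi'(t)u_k$. These points lie in the interior of the support. We have $\beta_k=tu_k$, $\beta_*=0$ and

$$\ell_j(m_k)=t\chi'(t)\,u_j^Tu_k-\chi(t).$$

Let the empirical distribution of the $u_k$ converge to the uniform distribution on the sphere. The averages $K^{-1}\sum_j\exp\{t\chi'(t)u_j^Tu\}$ converge uniformly in the unit vector $u$, by equicontinuity. Hence

$$w(F_0)\ge\chi(t)-\log Ee^{t\chi'(t)R},\tag{11}$$

where $R$ is one coordinate of a uniform unit vector.

The density of $R$ is proportional to $(1-r^2)^{(p-3)/2}$. By Laplace's method,

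$$\frac1p\log Ee^{p\tau R}\to J^*(\tau)=\max_{|r|<1}\{\tau r-J(r)\}.$$

The convergence is locally uniform in $\tau$, since the functions are convex. The maximizer $r=(J^*)'(\tau)$ solves $r/(1-r^2)=\tau$.

(i) Here $\chi(t)=t^2/2$. With $t^2=2p/3$, the right side of (11), divided by $p$, tends to $\frac13-J^*(\frac23)=\frac12\log\frac43$. Theorem 3 gives the matching upper bound.

(ii) One coordinate of a uniform point in the ball has density proportional to $(1-r^2)^{(p-1)/2}$, so $\chi(p\tau)/p\to J^*(\tau)$ as well. By convexity the derivatives converge, giving $\chi'(p\tau)\to r=(J^*)'(\tau)$. With $t=p\tau$, the right side of (11), divided by $p$, tends to

$$J^*(\tau)-J^*(\tau r)\ge\tau(1-r)\,(J^*)'(\tau r)=\frac r{1+r}\,(J^*)'(\tau r).$$

As $\tau\to\infty$, both $r$ and $(J^*)'(\tau r)$ tend to 1. ∎

### 4.3. Majority classes without a shape condition.

**Theorem 5.** *If $p=1$, then $\bar L\le1+\log2$ for every $F_0$. If $p\ge2$, the supremum of $\bar L$ over all $F_0$, minority samples and relabellings with $K$ subclasses is $\log K$. This remains true when $F_0$ is restricted to mixtures of four Gaussians.*

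*Proof.* Let $p=1$. The function $\psi'$ is increasing. So if $m_j$ lies between $\bar x$ and $m_k$, endpoints included, then $\ell_j(m_k)\ge\ell_j(m_j)\ge0$. Hence $\Lambda(m_k)\le-\log c_k$, where $c_k$ is the total proportion of such subclasses $j$.

Order the subclasses with $m_k\ge\bar x$ by distance from $\bar x$, and let $a$ be their total proportion. Their contribution to $\bar L$ is at most $\int_0^a(-\log t)\,dt=a-a\log a$. The same bound with $1-a$ holds for the other subclasses. The sum is at most $1+\log2$.

Now let $p=2$, and let $F_0$ be uniform on $\{0,1\}^2$. It surrounds every point of the open square, and its tilts are products of two Bernoulli distributions. Write $\mathrm{kl}$ for the divergence between Bernoulli distributions. Given $\epsilon\in(0,1)$, choose successively $\epsilon=e_1>e_2>\dots>e_K>0$ so that $\mathrm{kl}(e_k\|e_j)\ge1/\epsilon$ whenever $k<j$. Put

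$$m_k=(e_k,\ e_{K+1-k}).$$

For $j\ne k$, one of the two coordinates gives $D(P_k\|P_j)\ge1/\epsilon$.

Let $P'$ be the tilt with mean $(\epsilon,\epsilon)$. Since $\log(dP_*/dP')$ is affine,

$$G=\sum_k\pi_kD(P_k\|P')-D(P_*\|P')\le-2\log(1-\epsilon).$$

By (1),

$$\bar L\ge\log K-\log(1+Ke^{-1/\epsilon})+2\log(1-\epsilon).$$

This tends to $\log K$ as $\epsilon\to0$, and Lemma 3 gives the reverse inequality.

Convolving $F_0$ with $N(0,\sigma^2I)$ gives a mixture of four Gaussians and adds $\sigma^2\|\beta\|^2/2$ to $\psi$. As $\sigma\to0$ the slopes converge, by the argument in Lemma 1, and so does $\bar L$. For $p>2$, append independent standard normal coordinates in which every $m_k$ is zero. This does not change $\bar L$. ∎

In particular, the term $\log M$ in Theorem 1(ii) cannot be replaced by a function of $p$.

## 5. Conclusion.

When the majority class is log-concave, relabelling has a limited downside. No choice of labels loses more than $0.603p$ in log-likelihood per minority observation, and any choice that changes the fitted distribution enough produces a gain. This protection comes from the shape of the majority class, and it can fail when that class is itself sharply clustered.

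Two quantitative questions remain. We have located the best constant in Theorem 1(i) only between $1/2$ and $0.603$, and we conjecture that it is $1/2$. We also do not know whether the error of order $p\log p$ in Theorem 2 can be reduced to order $p$.

The results concern the limit $N\to\infty$, and the bounds that are free of $K$ do not cover designs that mix dummy and continuous covariates. They also do not transfer to the AUC. For example, take $F_0=N(0,1)$ and two minority observations at $\pm a$. The limiting logistic regression is constant and has AUC $1/2$. The relabelled model ranks by $|x|$, so its AUC tends to 0 as $a\to0$, although $\bar L$ tends to 0 as well. A guarantee for ranking would need further assumptions on the minority class.
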